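\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{assum}{A\hspace{-2pt}}
\newtheorem{assumTD}{TD\hspace{-2pt}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\CA}{\mathrm{C}_{\mathbf{A}}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Lnorm}[1]{\lVert #1\rVert_{L^2}}
\newcommand{\SL}{\textsf{SCAFFLSA}}

\title{One Contraction Suffices:\\ A Short Proof of Linear Speed-Up for \SL}
\author{Claude}
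\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Mangold et al.\
\cite{scafflsa} on \SL, a control-variate method for federated linear stochastic
approximation. The theorem states that the method needs only logarithmically many
communications, while its stationary error is inversely proportional to the number
$N$ of agents. The original proof combines a Lyapunov argument for an auxiliary
sequence with four coupled covariance recursions. We replace all of these by one
contraction inequality, in which the errors of the control variates are averaged
over the agents \emph{before} being squared. In this norm, the noise of one agent
has size $\mathcal{O}(1/N)$, and the \emph{linear speed-up} follows by
orthogonality. The proof is elementary and self-contained. It also gives better
constants and allows more local updates.
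\end{abstract}

\section{Introduction}

Federated methods save communication by letting each agent take many steps between
two aggregations \cite{fedavg}. When the agents have different data, these steps
pull them towards different solutions, and control variates are the standard remedy
\cite{scaffold,proxskip}. Control variates are themselves noisy, since each of them
is estimated from the samples of a single agent. It is therefore not obvious that
the error of the corrected method still decreases like $1/N$.

For linear stochastic approximation (LSA), Mangold, Samsonov, Labbi, Levin, Alami,
Naumov and Moulines \cite{scafflsa} showed that it does. Their main theorem
(Theorem~5.1, stated with explicit constants as Theorem~C.8) bounds the mean
squared error (MSE) of an algorithm called \SL. Their proof first treats a sequence
of virtual iterates with a Lyapunov function. It then propagates four families of
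second moments: the variance of the parameter, its covariance with a control
variate, the variance of a control variate, and the covariance of two distinct
control variates. Most of the work lies in this second part, and we show that it
can be removed. Our contributions are as follows.
\begin{itemize}
\item We prove that one round of \SL\ is a contraction for a Lyapunov function of
$\ell^1$ type across agents. This inequality controls both the initial error and
the noise, so that \emph{no covariance has to be tracked}.
\item We recover the theorem of \cite{scafflsa} in full, with no additional
assumption. The restriction on the number of local updates no longer involves the
variance of the random matrices, and the noise term is sharp up to a factor $12$.
\item We deduce the communication and sample complexities, for general LSA and for
federated temporal difference (TD) learning.
\end{itemize}
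Table~\ref{tab:summary} compares the two analyses. Section~\ref{sec:related}
reviews earlier work, Section~\ref{sec:setting} describes the setting, and
Section~\ref{sec:analysis} states the results. The whole proof of the main theorem
consists of Section~\ref{sec:expansion} and Appendix~\ref{app:proof}.

\paragraph{Notations.}
We write $\norm{\cdot}$ for the Euclidean and operator norms, and
$\Lnorm{u}=\E^{1/2}[\norm{u}^2]$ for a random vector $u$. As in \cite{scafflsa},
$\E_c[x^c]=N^{-1}\sum_{c=1}^N x^c$. A \emph{state} is a tuple $v=(v^1,\dots,v^N)$
of vectors of $\R^d$, and $\bar v=\E_c[v^c]$ is its average.

\begin{table}[t]
\centering
\caption{The two analyses of \SL, with step size $\eta$ and $H$ local updates. The
constants are defined in Section~\ref{sec:setting} and Remark~\ref{rem:compare}.
One always has $\bar\sigma_\omega\le d\norm{\Sigma_\omega}$.}
\label{tab:summary}
\smallskip
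\small
\begin{tabular}{lcccc}
\toprule
& Largest $\eta H$ & Rate per round & Noise term & Recursions in the proof\\
\midrule
\cite[Thms.~5.1, C.8]{scafflsa}
& $\frac{a}{240(\CA^2+\norm{\Sigma_{\widetilde{\A}}})}$
& $1-\frac{\eta aH}{2}$
& $\frac{36\,d\,\eta\norm{\Sigma_\omega}}{Na}$
& 1 Lyapunov, 4 covariance\\[6pt]
Theorem~\ref{thm:main}
& $\frac{a}{24\,\CA^2}$
& $1-\eta aH$
& $\frac{6\,\eta\,\bar\sigma_\omega}{Na}$
& 1 Lyapunov\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
\label{sec:related}

\textbf{Control variates and linear speed-up.}
\textsf{Scaffold} is due to Karimireddy et al.\ \cite{scaffold}, whose speed-up
relies on an additional server step size. Mishchenko et al.\ \cite{proxskip}
analyzed \textsf{Scaffnew} with a quadratic Lyapunov function, which gives no
speed-up. Guo et al.\ \cite{guo} obtained one for that method, up to a term of
order $\eta^2H$ that is not divided by $N$, where $H$ is the mean time between
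communications. Such a term dominates for large $N$ when $\eta H$ is held constant,
which is the regime of logarithmic communication. The bound of \cite{scafflsa} has
no such term. Its covariance method was carried over to strongly convex objectives
in \cite{scaffoldsto}. A different drift-corrected algorithm is studied under
Markovian sampling in \cite{fedhsa}. We know of no proof of the theorem of
\cite{scafflsa} other than the original one.

\textbf{Influence of a single agent.}
Bounding a variance through the effect of each independent input is a classical
idea, see for instance Wu \cite{wu}. In federated learning, the effect of changing
one agent's data underlies the stability bounds of \cite{sun}, and one step of the
analysis of a \textsf{Scaffold} variant in \cite{tovmasyan}. The closest argument
is that of Tang and Peng \cite[Section~4.4]{tangpeng}. To expand the long-run
covariance of \textsf{Scaffold}, they show that one noise variable moves the server
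iterate by $\mathcal{O}(\eta/N)$, and they sum products of two such responses.
Their expansion concerns a common objective, bounded additive noise, fixed $H$ and
small $\eta$. We obtain the factor $1/N$ by the same count. Our addition is a
contraction that makes it valid for heterogeneous, non-symmetric and random
matrices, over the whole range of $\eta H$ allowed in \cite{scafflsa}.

\textbf{Linear stochastic approximation.}
Splitting the error into a transient term and a fluctuation term is standard for
LSA \cite{aguech,durmus}. We also borrow our change of variables: the vector
$v_t^c$ and the matrix $D_t^c$ below occur in the proof of
\cite[Theorem~C.4]{scafflsa}, which builds on \cite{proxskip}. We derive everything
we need, and no result of these papers is used in our proofs.

\section{Federated Linear Stochastic Approximation and TD Learning}
\label{sec:setting}

\subsection{Federated Linear Stochastic Approximation}

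Each agent $c\in[N]$ is associated with a matrix $\bar\A^c\in\R^{d\times d}$ and a
vector $\bar\bb^c\in\R^d$. The agents look for the solution $\theta_\star$ of
\[
\E_c[\bar\A^c]\,\theta_\star=\E_c[\bar\bb^c],
\]
which in general differs from the solutions of the local systems
$\bar\A^c\theta_\star^c=\bar\bb^c$. At step $h$ of round $t$, agent $c$ draws a
sample $Z^c_{t,h}$ and observes $\A^c(Z^c_{t,h})$ and $\bb^c(Z^c_{t,h})$. We use
the two assumptions that are numbered A1 and A3 in \cite{scafflsa}.

\begin{assum}\label{ass:iid}
The samples $Z^c_{t,h}$ are independent, and those of agent $c$ have a common law
$\pi_c$. For $Z\sim\pi_c$, we have $\E[\A^c(Z)]=\bar\A^c$ and
$\E[\bb^c(Z)]=\bar\bb^c$. We let $\CA$ be any constant with
$\max_c\norm{\bar\A^c}\le\CA$.
\end{assum}

\begin{assum}\label{ass:stab}
There are $a,\eta_\infty>0$ with $\eta_\infty a\le1/2$ such that
$\Lnorm{(\Id-\eta\A^c(Z))u}\le(1-\eta a)\norm{u}$ for all
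$\eta\in(0,\eta_\infty)$, $c\in[N]$ and $u\in\R^d$, where $Z\sim\pi_c$.
\end{assum}

By continuity, the inequality of A\ref{ass:stab} also holds at $\eta=\eta_\infty$.
The ideal control variates and the noise at the solution are
\[
\xi_\star^c=\bar\A^c\theta_\star-\bar\bb^c=\bar\A^c(\theta_\star-\theta_\star^c),
\qquad
\omega^c(z)=\A^c(z)\theta_\star-\bb^c(z)-\xi_\star^c .
\]
Thus $\E_c[\xi^c_\star]=0$, and $\omega^c$ is centered under $\pi_c$. We denote its
covariance by $\Sigma_\omega^c$, which is finite as in \cite{scafflsa}, and we set
$\bar\sigma_\omega=\E_c[\Tr\Sigma^c_\omega]$. Algorithm~\ref{alg} recalls \SL.

\begin{algorithm}[t]
\caption{\SL\ \cite{scafflsa}}
\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $\eta>0$, integers $T,H\ge1$, $\theta_0\in\R^d$, and
$\xi_0^c=0$ for $c\in[N]$
\FOR{$t=1$ to $T$}
\FOR{$c=1$ to $N$}
\STATE $\hat\theta^c_{t,0}=\theta_{t-1}$
\FOR{$h=1$ to $H$}
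\STATE $\hat\theta^c_{t,h}=\hat\theta^c_{t,h-1}
-\eta\big(\A^c(Z^c_{t,h})\hat\theta^c_{t,h-1}-\bb^c(Z^c_{t,h})-\xi^c_{t-1}\big)$
\ENDFOR
\ENDFOR
\STATE $\theta_t=\E_c[\hat\theta^c_{t,H}]$
\STATE $\xi^c_t=\xi^c_{t-1}+\frac{1}{\eta H}(\theta_t-\hat\theta^c_{t,H})$ for
$c\in[N]$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Federated Temporal Difference Learning}

In federated TD(0), the agents evaluate one policy in $N$ different environments,
with discount factor $\gamma\in(0,1)$ and a feature map $\varphi$ with values in
$\R^d$. A sample is a transition $z=(s,r,s')$ with reward $r\in[0,1]$, and
\[
\A^c(z)=\varphi(s)\{\varphi(s)-\gamma\varphi(s')\}^\top,
\qquad
\bb^c(z)=r\,\varphi(s).
\]

\begin{assumTD}\label{ass:td}
The transitions are independent. For agent $c$, $s$ is drawn from the invariant law
$\mu^c$ of its environment under the policy, and $(r,s')$ is obtained by one step
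from $s$. Moreover, $\sup_s\norm{\varphi(s)}\le1$ and
$\E_{\mu^c}[\varphi\varphi^\top]\succeq\nu\Id$ for all $c$, with $\nu>0$.
\end{assumTD}

\begin{claim}\label{claim:td}
Under TD\ref{ass:td}, A\ref{ass:iid} and A\ref{ass:stab} hold with $\CA=2$,
$a=(1-\gamma)\nu/2$ and $\eta_\infty=1/2$, and
$\bar\sigma_\omega\le(1+2\norm{\theta_\star})^2$.
\end{claim}

Estimates of this kind are well known \cite{bhandari,patil,scafflsa}. A proof is
included in Appendix~\ref{app:td}.

\section{Short Analysis of the \SL\ Algorithm}
\label{sec:analysis}

\subsection{Stochastic expansion for \SL}
\label{sec:expansion}

We encode the parameter and the control variates in a single state $v_t$, given by
\[
v_t^c=\theta_t-\theta_\star-\eta H(\xi_t^c-\xi_\star^c).
\]
The algorithm preserves $\E_c[\xi_t^c]=0$, so that
\begin{equation}\label{eq:state}
\bar v_t=\theta_t-\theta_\star,
\qquad
v_t^c-\bar v_t=-\eta H(\xi_t^c-\xi_\star^c).
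\end{equation}
In these variables, the local update and the update of the control variates read
\begin{align*}
\hat\theta^c_{t,h}-\theta_\star
&=\big(\Id-\eta\A^c(Z^c_{t,h})\big)(\hat\theta^c_{t,h-1}-\theta_\star)
-\tfrac1H(v^c_{t-1}-\bar v_{t-1})-\eta\,\omega^c(Z^c_{t,h}),\\
v_t^c&=(\hat\theta^c_{t,H}-\theta_\star)+(v^c_{t-1}-\bar v_{t-1}).
\end{align*}
Let $\Gamma^c_{t,h:H}=(\Id-\eta\A^c(Z^c_{t,H}))\cdots(\Id-\eta\A^c(Z^c_{t,h}))$,
with $\Gamma^c_{t,H+1:H}=\Id$, and define
\[
D_t^c=\frac1H\sum_{h=1}^H(\Id-\Gamma^c_{t,h+1:H}),
\qquad
\zeta_t^c=-\eta\sum_{h=1}^H\Gamma^c_{t,h+1:H}\,\omega^c(Z^c_{t,h}).
\]
Unrolling the $H$ local steps from $\hat\theta^c_{t,0}-\theta_\star=\bar v_{t-1}$
gives
\begin{equation}\label{eq:round}
v_t=M_tv_{t-1}+\zeta_t,
\qquad\text{where}\qquad
(M_tv)^c=\Gamma^c_{t,1:H}\,\bar v+D_t^c(v^c-\bar v).
\end{equation}
The linear map $M_t$ depends only on the samples of round $t$, and $\zeta_t^c$
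depends only on those of agent $c$ in that round.

We now unroll \eqref{eq:round}, keeping the noises of the agents separate. Write
$\iota_cu$ for the state whose $c$-th entry is $u$ and whose other entries are
zero, so that $\zeta_t=\sum_c\iota_c\zeta_t^c$. Let $R_t^c$ be the random
$d\times d$ matrix $u\mapsto\overline{M_T\cdots M_{t+1}\iota_cu}$, where an empty
product is the identity. Then
\begin{equation}\label{eq:expansion}
\theta_T-\theta_\star
=\underbrace{\overline{M_T\cdots M_1v_0}}_{\tilde\theta_T^{\sf(tr)}}
+\underbrace{\sum_{t=1}^T\sum_{c=1}^NR_t^c\,\zeta_t^c}_{\tilde\theta_T^{\sf(fl)}} .
\end{equation}
We call $\tilde\theta_T^{\sf(tr)}$ the transient term and
$\tilde\theta_T^{\sf(fl)}$ the fluctuation term.

\subsection{Convergence rate of \SL}

\begin{theorem}\label{thm:main}
Assume A\ref{ass:iid} and A\ref{ass:stab}. Let $0<\eta\le\eta_\infty$ and
$H\le a/(24\,\eta\,\CA^2)$. Then, for every $T$, the iterates of
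Algorithm~\ref{alg} satisfy
\[
\E[\norm{\theta_T-\theta_\star}^2]
\le\frac{6\,\eta\,\bar\sigma_\omega}{Na}
+(1-\eta aH)^T\Big\{2\norm{\theta_0-\theta_\star}^2
+\eta^2H^2\big(\E_c[\norm{\bar\A^c(\theta_\star^c-\theta_\star)}]\big)^2\Big\}.
\]
\end{theorem}

\begin{corollary}\label{cor:complexity}
Assume A\ref{ass:iid} and A\ref{ass:stab}. Let
$\Delta=2\norm{\theta_0-\theta_\star}^2
+\big(a\,\E_c[\norm{\xi^c_\star}]/(24\CA^2)\big)^2$
and $0<\epsilon\le\sqrt\Delta$. Set
\[
\eta=\min\Big(\eta_\infty,\frac{a}{24\CA^2},
\frac{Na\epsilon^2}{12\bar\sigma_\omega}\Big),
\qquad
H=\Big\lfloor\frac{a}{24\eta\CA^2}\Big\rfloor,
\qquad
T=\Big\lceil\frac{48\CA^2}{a^2}\log\frac{2\Delta}{\epsilon^2}\Big\rceil .
\]
Then $\E[\norm{\theta_T-\theta_\star}^2]\le\epsilon^2$, and the number of samples
per agent is
\[
TH=\mathcal{O}\Big(\Big(\frac{1}{a\eta_\infty}+\frac{\CA^2}{a^2}
+\frac{\bar\sigma_\omega}{Na^2\epsilon^2}\Big)\log\frac{2\Delta}{\epsilon^2}\Big).
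\]
\end{corollary}

Both statements are proved in Appendix~\ref{app:proof}. The proof measures a random
state $v$ by
\begin{equation}\label{eq:psi}
\Psi(v)=X(v)^2+\tfrac12Y(v)^2,
\qquad
X(v)=\Lnorm{\bar v},
\qquad
Y(v)=\E_c\big[\Lnorm{v^c-\bar v}\big],
\end{equation}
and shows that $M_t$ contracts $\Psi$ by a factor $1-\eta aH$. This bounds every
term of \eqref{eq:expansion}. Since the terms $R_t^c\zeta_t^c$ are orthogonal, it
only remains to add up their squared norms.

The position of the square in \eqref{eq:psi} is what produces the speed-up. In our
variables, the Lyapunov function of \cite{scafflsa} is $\E_c[\Lnorm{v^c}^2]$. It
gives the state $\iota_cu$ the value $\Lnorm{u}^2/N$, and this gain is lost when
summing over the $N$ agents. In contrast, $\Psi(\iota_cu)\le3\Lnorm{u}^2/N^2$, so a
factor $1/N$ survives the sum.

\begin{remark}[Comparison with the original statement]\label{rem:compare}
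Theorem~5.1 of \cite{scafflsa} assumes $\eta\le\eta_\infty$ and
$H\le a/(240\eta\{\CA^2+\norm{\Sigma_{\widetilde\A}}\})$, where
$\norm{\Sigma_{\widetilde\A}}\ge0$ measures the variance of the matrices $\A^c(Z)$.
With the constants of Theorem~C.8 there, it bounds the MSE by
\[
\frac{36\,d\,\eta}{Na}\norm{\Sigma_\omega}
+\Big(1-\frac{\eta aH}{2}\Big)^T\Big\{2\norm{\theta_0-\theta_\star}^2
+2\eta^2H^2\,\E_c[\norm{\bar\A^c(\theta_\star^c-\theta_\star)}^2]\Big\},
\]
where $\norm{\Sigma_\omega}$ bounds the norms $\norm{\Sigma^c_\omega}$. That
condition on $H$ implies ours. Moreover
$\bar\sigma_\omega\le d\norm{\Sigma_\omega}$, and the square of an average is at
most the average of the squares. Hence Theorem~\ref{thm:main} implies this bound
term by term.
\end{remark}

\begin{remark}[Sharpness]
Suppose that $\A^c(z)=a\Id$ for all $c$ and $z$. The control variates then cancel
in the average of the local iterates, whose error is an autoregression with
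coefficient $1-\eta a$ and innovations $-\eta\,\E_c[\omega^c(Z^c_{t,h})]$. The MSE
therefore tends to $\eta\bar\sigma_\omega/(Na(2-\eta a))$, and our noise term is at
most $12$ times this value. Taking $\Sigma^c_\omega=\Id$ shows that a bound in
terms of $\norm{\Sigma_\omega}$ must carry the factor $d$, which
\cite[Theorem~5.1]{scafflsa} absorbs in the symbol $\lesssim$.
\end{remark}

\subsection{Application to Federated TD(0)}

Substituting the constants of Claim~\ref{claim:td} into
Corollary~\ref{cor:complexity} gives the following.

\begin{corollary}
Assume TD\ref{ass:td}, and let $0<\epsilon\le\sqrt\Delta$. With the parameters of
Corollary~\ref{cor:complexity}, \SL\ applied to TD(0) reaches
$\E[\norm{\theta_T-\theta_\star}^2]\le\epsilon^2$ with
\[
T=\mathcal{O}\Big(\frac{1}{(1-\gamma)^2\nu^2}\log\frac{2\Delta}{\epsilon^2}\Big),
\qquad
H=\mathcal{O}\Big(1+\frac{1+\norm{\theta_\star}^2}{N\epsilon^2}\Big).
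\]
\end{corollary}

\section{Conclusion}

We derived the linear speed-up of \SL\ from two facts. One round contracts a norm
in which a single agent has weight of order $1/N$, and the noises of different
agents and rounds contribute orthogonally to the error. This removes the virtual
iterates and the covariance recursions from the analysis, and slightly strengthens
the theorem. Like the theorem itself, the argument concerns linear updates and
independent samples.

\appendix

\section{Analysis of \SL}
\label{app:proof}

We work under the assumptions of Theorem~\ref{thm:main}, and set $\alpha=\eta Ha$
and $\kappa=\eta H\CA$. By A\ref{ass:stab} and Jensen's inequality,
$\norm{\Id-\eta\bar\A^c}\le1-\eta a$, which forces $a\le\CA$. The condition on $H$
thus gives
\begin{equation}\label{eq:small}
24\kappa^2\le\alpha\le\kappa,
\qquad\text{and hence}\qquad
\kappa\le1/24 .
\end{equation}

\subsection{Technical Lemmas}

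\begin{lemma}\label{lem:XY}
Every square-integrable random state $v$ satisfies
\[
X(v)^2+Y(v)^2\le\E_c[\Lnorm{v^c}^2],
\qquad
X(v)\le\E_c[\Lnorm{v^c}],
\qquad
Y(v)\le2\,\E_c[\Lnorm{v^c}].
\]
\end{lemma}

\begin{proof}
By Jensen's inequality,
$Y(v)^2\le\E_c[\Lnorm{v^c-\bar v}^2]=\E_c[\Lnorm{v^c}^2]-X(v)^2$. The other two
bounds follow from the triangle inequality.
\end{proof}

\begin{lemma}\label{lem:local}
Let $0\le k\le H$, and let $\Gamma=\Gamma^c_{t,H-k+1:H}$ be the product of the last
$k$ factors. Let $(u,u')$ be a square-integrable pair of random vectors,
independent of the $k$ samples in $\Gamma$. Then
\begin{align}
\Lnorm{\Gamma u}&\le(1-\eta a)^k\Lnorm{u},\label{eq:G1}\\
|\E\langle u',(\Id-\Gamma)u\rangle|&\le\eta k\CA\Lnorm{u'}\Lnorm{u},\label{eq:G2}\\
\Lnorm{(\Id-\Gamma)u}^2&\le2\eta k\CA\Lnorm{u}^2.\label{eq:G3}
\end{align}
If $(u,u')$ is independent of the samples of round $t$, then
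\begin{equation}\label{eq:D}
|\E\langle u',D_t^cu\rangle|\le\tfrac\kappa2\Lnorm{u'}\Lnorm{u},
\qquad
\Lnorm{D_t^cu}^2\le\kappa\Lnorm{u}^2 .
\end{equation}
\end{lemma}

\begin{proof}
For \eqref{eq:G1}, apply A\ref{ass:stab} conditionally, one factor at a time. In
\eqref{eq:G2}, independence lets us replace $\Id-\Gamma$ by its mean
$\Id-(\Id-\eta\bar\A^c)^k=\eta\bar\A^c\sum_{j=0}^{k-1}(\Id-\eta\bar\A^c)^j$, whose
norm is at most $\eta k\CA$. For \eqref{eq:G3}, take expectations in
\[
\norm{(\Id-\Gamma)u}^2=2\langle u,(\Id-\Gamma)u\rangle+\norm{\Gamma u}^2-\norm{u}^2
\]
and use \eqref{eq:G1} and \eqref{eq:G2}. Finally, $D_t^c$ is the average of
$\Id-\Gamma$ over $k=0,\dots,H-1$, and the average of these $k$ is less than $H/2$.
So \eqref{eq:D} follows from \eqref{eq:G2} and \eqref{eq:G3} by convexity.
\end{proof}

\begin{lemma}[Contraction]\label{lem:contraction}
If $v$ is a square-integrable random state, independent of the samples of round
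$t$, then $\Psi(M_tv)\le(1-\alpha)\Psi(v)$.
\end{lemma}

\begin{proof}
Write $X=X(v)$ and $Y=Y(v)$. We have $M_tv=p+q$, where $p^c=\Gamma^c_{t,1:H}\bar v$
and $q^c=D_t^c(v^c-\bar v)$. Expanding $X(p+q)^2$ and using
$\frac12Y(p+q)^2\le\frac12(Y(p)+Y(q))^2\le Y(p)^2+Y(q)^2$, we get
\[
\Psi(M_tv)\le\big\{X(p)^2+Y(p)^2\big\}+\big\{X(q)^2+Y(q)^2\big\}
+2\,\E\langle\bar p,\bar q\rangle .
\]
By Lemma~\ref{lem:XY} and \eqref{eq:G1}, the first bracket is at most
$(1-\eta a)^{2H}X^2\le e^{-2\alpha}X^2$. By Lemma~\ref{lem:XY} and \eqref{eq:D},
$X(q)\le\sqrt\kappa\,Y$ and $Y(q)\le2\sqrt\kappa\,Y$, so the second bracket is at
most $5\kappa Y^2$. For the last term, \eqref{eq:D} gives
$\E\langle\bar v,\bar q\rangle\le\frac\kappa2XY$, and \eqref{eq:G3} gives
$\Lnorm{\bar p-\bar v}\le\sqrt{2\kappa}\,X$. Hence
\[
\E\langle\bar p,\bar q\rangle
=\E\langle\bar v,\bar q\rangle+\E\langle\bar p-\bar v,\bar q\rangle
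\le\big(\tfrac12+\sqrt2\big)\kappa XY\le2\kappa XY .
\]
Since $4\kappa XY\le16\kappa^2X^2+\frac14Y^2$, we obtain
\[
\Psi(M_tv)\le\big(e^{-2\alpha}+16\kappa^2\big)X^2+\big(\tfrac14+5\kappa\big)Y^2 .
\]
By $e^{-2\alpha}\le1-2\alpha+2\alpha^2$ and \eqref{eq:small}, the first coefficient
is at most $1-2\alpha+18\kappa^2\le1-\alpha$. The second is at most
$\frac{11}{24}\le\frac12(1-\alpha)$.
\end{proof}

\subsection{Proof}

If $v$ is a square-integrable function of the samples of the first $t$ rounds,
Lemma~\ref{lem:contraction} applies successively to rounds $t+1,\dots,T$, and gives
\begin{equation}\label{eq:iterate}
\Lnorm{\overline{M_T\cdots M_{t+1}v}}^2
\le\Psi(M_T\cdots M_{t+1}v)\le(1-\alpha)^{T-t}\,\Psi(v).
\end{equation}

\paragraph{Transient term.}
By \eqref{eq:iterate} with $t=0$ and $v=v_0$, and by \eqref{eq:state} with
$\xi_0^c=0$,
\begin{equation}\label{eq:transient}
\Lnorm{\tilde\theta_T^{\sf(tr)}}^2
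\le(1-\alpha)^T\Big\{\norm{\theta_0-\theta_\star}^2
+\tfrac12\eta^2H^2\big(\E_c[\norm{\xi_\star^c}]\big)^2\Big\}.
\end{equation}

\paragraph{Fluctuation term.}
Each $\omega^c(Z^c_{t,h})$ is centered and independent of the later samples. The
$H$ summands of $\zeta_t^c$ are therefore centered and orthogonal in $L^2$, and
\eqref{eq:G1} gives $\Lnorm{\zeta_t^c}^2\le\eta^2H\Tr\Sigma_\omega^c$. The state
$\iota_c\zeta_t^c$ has a single nonzero entry, so Lemma~\ref{lem:XY} gives
$\Psi(\iota_c\zeta_t^c)\le3\Lnorm{\zeta_t^c}^2/N^2$. By \eqref{eq:iterate},
\[
\Lnorm{R_t^c\zeta_t^c}^2
\le(1-\alpha)^{T-t}\,\frac{3\eta^2H}{N^2}\Tr\Sigma_\omega^c .
\]
Now let $(t,c)\ne(t',c')$, with $t\le t'$. None of $R_t^c$, $R_{t'}^{c'}$ and
$\zeta_{t'}^{c'}$ involves the samples of agent $c$ in round $t$. The centered
vector $\zeta_t^c$ is thus independent of this triple, and
$\E\langle R_t^c\zeta_t^c,R_{t'}^{c'}\zeta_{t'}^{c'}\rangle=0$. Consequently,
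\begin{equation}\label{eq:fluct}
\Lnorm{\tilde\theta_T^{\sf(fl)}}^2
=\sum_{t=1}^T\sum_{c=1}^N\Lnorm{R_t^c\zeta_t^c}^2
\le\frac{3\eta^2H\bar\sigma_\omega}{N\alpha}
=\frac{3\eta\bar\sigma_\omega}{Na}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:expansion}, the MSE is at most
$2\Lnorm{\tilde\theta_T^{\sf(tr)}}^2+2\Lnorm{\tilde\theta_T^{\sf(fl)}}^2$. Insert
\eqref{eq:transient} and \eqref{eq:fluct}, and recall that
$\xi_\star^c=\bar\A^c(\theta_\star-\theta_\star^c)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:complexity}]
The choice of $\eta$ makes the noise term at most $\epsilon^2/2$, and ensures that
$a/(24\eta\CA^2)\ge1$. Hence $H\ge1$ and $\eta aH\ge a^2/(48\CA^2)$. The other term
of Theorem~\ref{thm:main} is then at most
$\Delta\exp(-Ta^2/(48\CA^2))\le\epsilon^2/2$. Finally,
$TH=\mathcal{O}\big((\eta a)^{-1}\log(2\Delta/\epsilon^2)\big)$.
\end{proof}

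\section{TD Learning as Federated LSA: Proof of Claim~\ref{claim:td}}
\label{app:td}

Since $\norm{\A^c(z)}\le2$ and $\norm{\bb^c(z)}\le1$, we may take $\CA=2$, and
\[
\Tr\Sigma^c_\omega\le\E[\norm{\A^c(Z)\theta_\star-\bb^c(Z)}^2]
\le(1+2\norm{\theta_\star})^2 .
\]
Fix $u\in\R^d$, and let $f=\varphi(s)^\top u$ and $f'=\varphi(s')^\top u$. By
invariance of $\mu^c$, these two variables have the same law. By the
Cauchy--Schwarz inequality, the quantity
$m=\E\langle u,\A^c(Z)u\rangle=\E[f(f-\gamma f')]$ thus satisfies
$m\ge(1-\gamma)\E[f^2]\ge2a\norm{u}^2$. Moreover,
\[
\E[\norm{\A^c(Z)u}^2]\le\E[(f-\gamma f')^2]=2m-(1-\gamma^2)\E[f^2]\le2m .
\]
For $\eta\le1/2$, it follows that
\[
\E[\norm{(\Id-\eta\A^c(Z))u}^2]\le\norm{u}^2-2\eta(1-\eta)m
\le(1-2\eta a)\norm{u}^2\le(1-\eta a)^2\norm{u}^2 .
\]
Lastly, $\nu\le1$ gives $\eta_\infty a\le1/2$. \qed

\end{document}
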